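# A Degree Law for Non-Conservative Generalization under Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that reach neural collapse (NC) on the same frame can differ in test accuracy when the classes are assigned to the frame vectors in a different order. Gao et al. (2023) named this *non-conservative generalization*. We determine its size for two-layer ReLU networks of unbounded width and minimal weight norm. Suppose the classes can be collapsed onto one frame with norm $B$. Up to logarithms, training with a second frame then needs $B^{2r}$ samples in the worst case, where $r$ is the polynomial degree of the map from the first frame to the second. Interpolation degree governs collapse on the test set, and threshold degree governs test accuracy. We also characterize how the sample exponent of test collapse can depend on the frame, and we compute the limiting test features of exactly collapsed networks on nested spheres. For every frame of $C\gg d^2$ vectors in $\mathbb R^d$, one assignment can have test accuracy tending to one while almost all others have accuracy near zero, although all of them collapse exactly on the same train set.

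## 1 Introduction

A classification network consists of a feature extractor and a linear classifier. Papyan et al. (2020) found that, late in training, the features of each class concentrate at one point, and that these points align with the classifier and form a simplex equiangular tight frame (ETF). This phenomenon is called *neural collapse*. If the number of classes $C$ exceeds the feature dimension $d$ by more than one, other frames take the place of the simplex (Jiang et al., 2023).

NC does not specify which class occupies which vector of the frame. Gao et al. (2023) fixed the classifier at rotated and permuted copies of one frame, trained each model to collapse, and observed different test accuracies. They explained this through upper bounds on the error that change under permutation. Upper bounds cannot show that the errors themselves differ, so the basic question remained open.

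***Question 1: By how much can a change of frame alter the number of samples needed, and which property of the two frames decides this?***

Section 4.1 gives the answer. Regard the change as a map sending the old vector of each class to its new vector. The worst-case sample complexity is raised to a power, and that power is the polynomial degree of the map. Angles and minimum distance cannot detect this, because a permutation preserves them.

***Question 2: What does an exactly collapsed network predict on new data, and how well does an arbitrary assignment perform?***

In Section 4.2 we solve the minimum-norm problem asymptotically on nested spheres. The test features converge to a least-squares polynomial fit of the frame, whose degree rises in steps with the sample size. Section 4.3 shows that almost all permutations have high degree when $C$ is large relative to $d$.

Our contributions are as follows.

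- We prove matching exponents for every pair of frames, both for test accuracy and for test collapse. For test collapse, we also find all constraints that relate the exponents of different frames on the same tasks.
- We compute the limiting test features of minimum-norm ReLU networks that reach exact NC, with both layers optimized.
- We show that a typical permutation can take the accuracy from one to nearly zero, and the sample complexity from polynomial to exponential in $C$.

## 2 Related Work

**Neural Collapse.** Most theory concerns the train set and treats features as free variables (Zhu et al., 2021). This includes work on fixed classifiers (Yang et al., 2022) and on label encodings (Massion et al., 2026). Galanti et al. (2022) give conditions under which collapse transfers to new samples, while Hui et al. (2022) report that it often does not. Jiang et al. (2023) and Lindström et al. (2024) observe that the assignment matters in low dimension. Evron et al. (2023) study the same effect for output codes. They relate it to the training loss of the binary subproblems, and give an example in which only one assignment fits the data. In our setting every assignment fits the data perfectly. We know of no earlier matching bounds on the sample cost of an assignment.

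**Generalization Analysis.** Our upper bounds use standard norm-based estimates (Bach, 2017). The closest lower bound is that of Parkinson et al. (2024), who separate depth two from depth three in squared error. We adopt their idea of comparing the trained network with one that memorizes. Our data model appends high-dimensional noise to a signal, following Shamir (2022). He showed that minimum-norm *linear* interpolation then becomes weighted least squares, and Theorem 4.6 is a counterpart for networks that learn their features. Learning curves with polynomial steps are known for kernels (Ghorbani et al., 2021), and Daniely (2017) used polynomial approximation to limit shallow networks. Concentric spheres appear as a dataset in Gilmer et al. (2018). Threshold degree goes back to Minsky and Papert (1969), and our use of duality to find a hard distribution follows Goldmann et al. (1992).

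## 3 Preliminary

A *frame* is a matrix $M=[M_1,\dots,M_C]$ of $C\ge2$ distinct unit vectors in $\mathbb R^d$. It is a simplex ETF if $\langle M_c,M_{c'}\rangle=-1/(C-1)$ for $c\ne c'$. For a permutation $\pi$, put $M^\pi_c=M_{\pi(c)}$.

The classifier is fixed at $M$ and predicts $\arg\max_c\langle M_c,f(x)\rangle$. We say that $f$ *collapses exactly* if $f(x_i)=M_{y_i}$ for every training sample. Variability collapse, self-duality and the nearest-class-center rule then hold exactly.

With $\sigma(t)=\max(t,0)$, a *network* is given by a vector-valued measure $\nu$:
$$f(x)=\int\sigma(\langle w,x\rangle+b)\,d\nu(w,b),\qquad R(f)=\int\|(w,b)\|\,d|\nu|.$$
At finite width, the norm $R(f)$ is half the sum of the squared parameters after optimal rescaling of each neuron. It is therefore the quantity penalized by weight decay.

**Definition 3.1 (Training Rules).** The *SVM rule* and the *collapse rule* with tolerance $\varepsilon>0$ use, respectively, the scores
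$$s_c(u)=\min_{c'\ne c}\langle M_c-M_{c'},u\rangle,\qquad s_c(u)=2-\|u-M_c\|/\varepsilon .$$
Each rule returns a network $\hat f$ with $s_{y_i}(\hat f(x_i))\ge1$ for all $i$, whose norm is at most $\Lambda$ times the minimum possible. Here $\Lambda\ge1$ is fixed. The *test error* is $\mathbb P(s_y(\hat f(x))\le0)$.

By Carathéodory's theorem the minimum is attained at finite width. The SVM rule describes cross-entropy minimization with vanishing weight decay (Wei et al., 2019), and its test error is the misclassification rate. For the collapse rule, the test error is the probability that a test feature misses $M_y$ by at least $2\varepsilon$. That rule makes sense for any matrix $M$ with $C$ columns.

## 4 Theoretical Results

**Notations.** A *task* $\mathcal X=(X_1,\dots,X_C)$ is a list of disjoint nonempty compact subsets of the unit ball of some Euclidean space. A *distribution on* $\mathcal X$ has a uniform label $y$ and an input $x=(z,\xi)$. Here $z\in X_y$, and $\xi$ is a nuisance vector of any finite dimension with $\|\xi\|\le\tau$, where $\tau\ge1$. We write $\mathrm{Err}_n(\mathcal X,M)$ for the supremum, over these distributions, of the expected test error after training on $n$ i.i.d. samples.

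### 4.1 The Degree Law

Let $\mu=[\mu_1,\dots,\mu_C]$ consist of distinct points of $\mathbb R^k$. It may be a frame, or a list of attributes of the classes. Let $\mathcal T(\mu,B)$ be the set of tasks for which some network of norm at most $B$ maps each $X_c$ to $\mu_c$.

**Definition 4.1 (Degrees).** The *interpolation degree* $\deg(\mu\to M)$ is the least degree of a polynomial map $P:\mathbb R^k\to\mathbb R^d$ with $P(\mu_c)=M_c$ for all $c$. The *threshold degree* $\deg_\pm(\mu\to M)$ is the least degree for which $\langle M_c-M_{c'},P(\mu_c)\rangle>0$ for all $c\ne c'$.

These satisfy $1\le\deg_\pm\le\deg\le C-1$. Both can be computed by linear programming.

**Theorem 4.2 (Degree Law).** *Fix $\mu$ and a frame $M$. For the SVM rule let $r=\deg_\pm(\mu\to M)$. For the collapse rule with a sufficiently small fixed $\varepsilon$, let $r=\deg(\mu\to M)$. There is a constant $A=A(\mu,M,\Lambda,\varepsilon)$ such that, for all $B,\tau\ge A$:*

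1. *Every $\mathcal X\in\mathcal T(\mu,B)$ satisfies*
$$\mathrm{Err}_n(\mathcal X,M)\le A\tau\,\frac{B^r\log B}{\sqrt n}\quad\text{for all }n.$$
2. *Some $\mathcal X\in\mathcal T(\mu,B)$, which does not depend on $M$, satisfies*
$$\mathrm{Err}_n(\mathcal X,M)\ge 1/A\quad\text{whenever }\tau^2\le n\le B^{2r}/A.$$

If $\mu$ is itself a frame, training with $\mu$ needs $O(B^2)$ samples. Replacing $\mu$ by $M$ raises this number to the power $r$ in the worst case.

**Corollary 4.3.** *We have $\deg(M\to M^\pi)=1$ for every $\pi$ if and only if $M_1,\dots,M_C$ are affinely independent. Hence every frame with $C>d+1$ has a permutation that raises the sample complexity of test collapse on $\mathcal T(M,B)$ from $O(B^2)$ to $\Omega(B^4)$.*

**Remark 4.4 (The simplex ETF).** For a simplex ETF, the standard invariance argument (Ng, 2004) gives more, at any depth. Let the extractor end in a linear layer $W$, and train by SGD with momentum and weight decay. Every rotation or permutation of $M$ equals $QM$ for an orthogonal $Q$. The isometry $W\mapsto Q^\top W$ shows that the runs started from $(QM,W_0)$ and $(M,Q^\top W_0)$ have identical logits at every step. With i.i.d. centered Gaussian $W_0$, the law of the test error therefore does not depend on $Q$. Systematic effects require a change in the Gram matrix $M^\top M$. This is possible in the experiments of Gao et al. with $C>d+1$.

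Theorem 4.2 concerns the worst task. We now consider an arbitrary family $(\mathcal X_B)_{B\ge2}$ of tasks with $C$ classes. Define the *sample exponent* $\kappa(M)\in[0,\infty]$ as the infimum of those $a>0$ such that
$$\mathrm{Err}_{\lceil B^a\rceil}(\mathcal X_B,M)\to0\qquad(B\to\infty)$$
for the collapse rule with every fixed $\varepsilon$ and $\tau$. We regard a vector $\varphi\in\mathbb R^C$ as a matrix with one row, and multiply vectors entrywise.

**Theorem 4.5 (All Exponent Profiles).** *For every family of tasks, $\kappa(M)$ is the maximum of $\kappa$ over the rows of $M$. Moreover, for all $\varphi,\psi\in\mathbb R^C$ and $a,b\in\mathbb R$,*
$$\kappa(\mathbf 1)=0,\qquad \kappa(a\varphi+b\psi)\le\max\{\kappa(\varphi),\kappa(\psi)\},\qquad \kappa(\varphi\psi)\le\kappa(\varphi)+\kappa(\psi).\tag{1}$$
*Conversely, every function $\kappa:\mathbb R^C\to[0,\infty)$ satisfying (1) is the sample exponent of some family of tasks.*

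Thus, when all exponents are finite, (1) is a complete list of the relations between different frames.

### 4.2 Generalization under Exact Collapse

The hard tasks are products of spheres. Given an integer $m\ge1$ and distinct $\lambda_1,\dots,\lambda_C\in[-\frac12,\frac12]^k$, let
$$X_c=\Big\{(z^1,\dots,z^k)\in(\mathbb R^{2m+3})^k:\ \|z^a\|^2=\frac{1+\lambda_{c,a}}{2k}\ \text{ for all }a\Big\}.\tag{2}$$
The *nested-spheres distribution* takes $m=C$ and $\lambda_c=\delta\mu_c$. Given $y$, the blocks of $z$ are independent and uniform on their spheres. The nuisance is $\xi=\tau\gamma_y\theta$, where $\theta$ is an independent uniform unit vector in $\mathbb R^p$. The noise levels $\gamma\in(0,1]^C$ are fixed and may all equal one.

Let $\Pi_jM=[P(\mu_1),\dots,P(\mu_C)]$, where $P$ minimizes $\sum_c\gamma_c^{-2}\|M_c-P(\mu_c)\|^2$ among polynomial maps of degree at most $j$.

**Theorem 4.6 (Test Features).** *Fix $\mu$, $\gamma$ and $0\le j\le C-1$. Let $\delta\to0$ and $\tau,n\to\infty$, with $p\ge n^5$ and*
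$$\delta^{j}\sqrt n/\tau\to\infty,\qquad \delta^{j+1}\sqrt n/\tau\to0 .$$
*For any fixed frame $M$, let $\hat f$ have minimum norm among the networks that collapse exactly onto $M$. Then, over the train set and a fresh sample $(x,y)$,*
$$\|\hat f(x)-(\Pi_jM)_y\|\to0\quad\text{in probability}.$$

**Remark 4.7.** The test features of each class do concentrate, but around $\Pi_jM$ instead of $M$. The part of $M$ that has degree above $j$ is memorized through the noise. Each further degree costs a factor $\delta^{-2}$ in samples. The training features equal $M_{y_i}$ throughout, so no NC metric on the train set distinguishes these stages.

### 4.3 Typical Permutations

Take $\mu=M$. Let $h_j\le\binom{d+j}{j}$ be the dimension of the space of polynomials of degree at most $j$, restricted to $\{M_1,\dots,M_C\}$.

**Theorem 4.8 (Typical Permutations).**

1. *Let $0<\eta\le1$, $j\ge1$ and $C\ge(2e/\eta)^4$. Let $M$ be any frame with $dh_j\le\eta C/4$. For almost every $\gamma$, the following holds in the limit of Theorem 4.6. The network collapsed onto $M$ has test accuracy tending to $1$. For all but a fraction $2^{-\eta C}$ of the permutations $\pi$, the network collapsed onto $M^\pi$ has limiting test accuracy below $\eta$.*
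2. *There is an absolute constant $a$ with the following property. Let $M$ be the regular $C$-gon in $\mathbb R^2$, with $C$ sufficiently large. There are a task $\mathcal X$ and a radius $\tau\le C^a$ such that the SVM rule has $\mathrm{Err}_n(\mathcal X,M)\le C^a/\sqrt n$ for all $n$, while for all but a fraction $2^{-C}$ of the permutations,*
$$\mathrm{Err}_n(\mathcal X,M^\pi)\ge C^{-a}\quad\text{whenever }C^a\le n\le2^{C/9}.$$

For $j=1$, the condition $dh_j\le\eta C/4$ holds for every frame with $C\ge4d(d+1)/\eta$. The restriction to almost every $\gamma$ only excludes ties between logits.

### 4.4 Discussions

Gao et al. ask how a good alignment should be chosen. Our results suggest choosing a frame that is a low-degree function of the class attributes that the network reads most cheaply. These attributes need not be known. If one trains with every permutation and keeps the network of least norm, then Lemma A.1, summed over permutations, gives the upper bound of Proposition B.1 for the best permutation, with an extra factor $C!$.

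The results concern exact or approximate norm minimizers with one hidden layer. We do not prove that SGD finds them. The lower bounds use nuisance dimension larger than the sample size, and they apply to these training rules, since an unrestricted learner could undo a permutation. A factor $\log^2B$ remains between the two sample sizes in Theorem 4.2.

## 5 Examples

### 5.1 Every Degree Occurs in the Plane

Let $M_c=\omega^c\in\mathbb C\cong\mathbb R^2$, where $\omega$ is a primitive $C$-th root of unity. Let $\pi(c)=lc \bmod C$, with $\gcd(l,C)=1$ and $1\le l\le C/2$. Both degrees of $M\to M^\pi$ equal $l$.

Indeed, $u\mapsto u^l$ interpolates. If $P$ has lower degree, orthogonality of characters gives $\sum_c\langle M^\pi_c,P(M_c)\rangle=0$. Since the frame vectors sum to zero, correct classification would make every term positive. For example, relabeling a pentagon as a pentagram raises the worst-case sample size from $B^2$ to $B^4$, up to logarithms.

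### 5.2 Exact Collapse onto a Simplex Can Reduce Accuracy

Let $M$ be a simplex ETF. For every $\mu$, the affine map $P(u)=\sum_a(2\langle\mu_a,u\rangle-\|\mu_a\|^2)M_a$ shows that $\deg_\pm(\mu\to M)=1$. On the other hand, every frame is an affine image of $M$. So the simplex has the smallest threshold degree of all frames and the largest interpolation degree.

Take distinct nonzero scalars $\mu_c$ with sum zero, $\gamma=\mathbf 1$ and $j=1$. Then $\langle M_a,(\Pi_1M)_c\rangle$ is a positive multiple of $\mu_a\mu_c$, so only the two extreme classes are predicted. This is the masking effect of least squares (Hastie et al., 2009). By Theorem 4.6, the exactly collapsed network has accuracy tending to $2/C$. By Proposition B.1 and Lemma A.3, the SVM rule has error $O(\tau/(\delta\sqrt n))\to0$ on the same data.

## 6 Conclusion

For minimum-norm two-layer networks, the worst-case size of non-conservative generalization is determined by the polynomial degree of the change of frame. Permutations of a simplex have degree one. When the classes greatly outnumber the feature dimensions, almost all permutations have high degree, and networks with identical NC metrics can have very different test accuracy. Whether a similar law holds for deeper networks remains open.

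## Appendix A: Auxiliary Lemmas

We write $\mathbb E_n$ and $\mathbb P_n$ for empirical averages and frequencies, and $\|\cdot\|_*$ for the nuclear norm.

**Lemma A.1 (Uniform Convergence).** *Let $(x_i,\zeta_i)$ be i.i.d. with $\|(x_i,1)\|\le\rho$. Let $\phi(\zeta,\cdot)$ be $L$-Lipschitz on $\mathbb R^d$, with $|\phi(\zeta,0)|\le L$. Then*
$$\mathbb E\sup_{R(f)\le S}\big|(\mathbb E_n-\mathbb E)\,\phi(\zeta,f(x))\big|\le\frac{12dL(\rho S+1)}{\sqrt n}.$$

*Proof.* The term $\phi(\zeta,0)$ contributes at most $L/\sqrt n$, so we subtract it. For independent signs and $L$-Lipschitz functions $\phi_i$, Maurer (2016) proves
$$\mathbb E\sup_f\sum_i\epsilon_i\phi_i(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,a}\epsilon_{ia}f_a(x_i).$$
For each coordinate $a$, the last supremum reduces to single neurons, and scalar contraction bounds its mean by $2S\rho\sqrt n$. Symmetrization for each of the two signs of the deviation gives a total of $8\sqrt2\,dL\rho S/\sqrt n$. ∎

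**Lemma A.2 (Memorization).** *Let $x_i=(z_i,\tau_i\theta_i)$ for $i\le n$, where $n\ge2$, $0\le\tau_i\le\tau$, and the $\theta_i$ are independent uniform unit vectors in $\mathbb R^p$ with $p\ge n^5$. For a network $f$, put $g(z)=f(z,0)$, so that $R(g)\le R(f)$. With probability at least $1-1/n$:*

1. *For every $f$, the matrix with columns $(f(x_i)-g(z_i))/\tau_i$, read as $0$ when $\tau_i=0$, has nuclear norm at most $(1+1/n)R(f)$.*
2. *For every $H\in\mathbb R^{d\times n}$, some network $h$ has $h(x_i)=\tau_iH_i$ for all $i$ and*
$$R(h)\le(1+1/n)\|H\|_*+2d\max_i\tau_i\|H_i\|.$$

*Moreover, a fresh input of this form, with $\theta$ independent of $f$, satisfies $\mathbb E\|f(x)-g(z)\|\le\tau R(f)/\sqrt p$.*

*Proof.* Let $\Theta=[\theta_1,\dots,\theta_n]$. Since $\mathbb E\|\Theta^\top\Theta-I\|_F^2\le n^2/p$, we have $\|\Theta^\top\Theta-I\|\le1/n$ with the stated probability.

Consider a unit neuron with weight $u$ on the nuisance block. Removing the nuisance changes its value at $x_i$ by at most $\tau_i|\langle u,\theta_i\rangle|$. With a unit output weight, it therefore contributes a matrix of rank at most one and nuclear norm at most $\|\Theta\|$. Integration proves part 1. The last assertion follows in the same way from $\mathbb E|\langle u,\theta\rangle|\le\|u\|/\sqrt p$.

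For part 2, put $U=H(\Theta^\top\Theta)^{-1}\Theta^\top$. Then $U\theta_i=H_i$ and $\|U\|_*\le(1+1/n)\|H\|_*$. Write $U=\sum_{a\le d}v_au_a^\top$ with orthonormal $v_a$ and $\sum_a\|u_a\|=\|U\|_*$. Set $b=\max_i\tau_i\|H_i\|$. Since $|\langle u_a,\tau_i\theta_i\rangle|\le b$, the network
$$h(z,\xi)=\sum_av_a\big(\sigma(\langle u_a,\xi\rangle+b)-\sigma(b)\big)$$
has the required values and norm. ∎

**Lemma A.3 (Nested Spheres).** *For $\lambda\in[-\frac12,\frac12]^k$, let $Q_\lambda$ be the product of the uniform measures on the spheres in (2).*

1. *On the unit ball, each function $2k\|z^a\|^2-1$ is a network of norm at most $61km$. It equals $\lambda_a$ on the support of $Q_\lambda$.*
2. *For every network $g$, the mean $F(\lambda)=\mathbb E_{Q_\lambda}g$ is $m$ times continuously differentiable, and $\|\partial^{\mathbf i}F\|\le\sqrt2R(g)(7m)^{|\mathbf i|}$ for $|\mathbf i|\le m$. In particular, for $1\le r\le m$, its Taylor polynomial $P$ of degree $r-1$ at zero satisfies*
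$$\|F(\lambda)-P(\lambda)\|\le\sqrt2\,R(g)\,\frac{(7m\|\lambda\|_1)^r}{r!}.\tag{3}$$

*Proof.* For $|t|\le1$ we have $t^2=2\int_0^1[\sigma(t-b)+\sigma(-t-b)]\,db$, a network of norm at most $6$. Part 1 follows because $12k(2m+3)+1\le61km$.

One coordinate of a uniform point on the sphere of radius $\sqrt q$ in $\mathbb R^{2m+3}$ has density
$$\rho_q(t)=c_m\,q^{-m-1/2}(q-t^2)_+^m.$$
The map $q\mapsto\rho_q$ is $m$ times continuously differentiable into $L^1$. For $i\le m$, the function $c_m\partial_q^i(q-t^2)_+^m$ is nonnegative. Its $L^1$ norm is therefore $\partial_q^iq^{m+1/2}\le(m+\frac12)^iq^{m+1/2-i}$. Also $|\partial_q^iq^{-m-1/2}|\le(2m)^iq^{-m-1/2-i}$. For $q\ge\frac12$, the Leibniz rule gives
$$\|\partial_q^i\rho_q\|_{L^1}\le\big((3m+\tfrac12)/q\big)^i\le(7m)^i.$$
Under $Q_\lambda$, a unit neuron has the law of $\sigma\big(\sum_a\|w^a\|t_a/\sqrt{2k}+b\big)$, where the $t_a$ are independent with densities $\rho_{1+\lambda_a}$. This function is bounded by $\sqrt2$ when all $t_a^2\le\frac32$. Differentiating the product density and integrating over the neurons proves part 2. ∎

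The last lemma combines a dyadic decomposition with the Radon representation of networks used by Ongie et al. (2020).

**Lemma A.4 (Products).** *For scalar networks $g_1,\dots,g_r$ and $0<\eta\le\frac12$, there is a network $h$ with*
$$\sup_{\|z\|\le1}\Big|h(z)-\prod_ig_i(z)\Big|\le\eta\prod_iR(g_i),\qquad R(h)\le A_r\log(1/\eta)\prod_iR(g_i),$$
*where $A_r$ depends only on $r$.*

*Proof.* Normalize the neurons and integrate against the product of the $r$ measures. It then suffices to treat $\prod_i\sigma(t_i)$, where $t_i=\langle w_i,z\rangle+b_i\in[-2,2]$ and $\|(w_i,b_i)\|=1$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. The function $\psi(t)=t(\chi(t)-\chi(2t))$ is smooth and compactly supported. For $|t|\le2$,
$$\sigma_J(t):=\sum_{l=0}^{J-1}2^{-l}\psi(2^lt)=t\big(1-\chi(2^Jt)\big).$$
Hence $0\le\sigma_J\le\sigma\le\sigma_J+2^{2-J}$. Some $J=O_r(\log(1/\eta))$ therefore makes $h=\prod_i\sigma_J(t_i)$ accurate to within $\eta$.

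In odd dimension $q\ge3$, Radon inversion (Helgason, 1999) writes every smooth compactly supported $\Psi$ as $\Psi(t)=\int_{S^{q-1}}\Phi(u,\langle u,t\rangle)\,du$. Here $\Phi$ is a constant multiple of the $(q-1)$-th offset derivative of the Radon transform, so it is smooth and compactly supported. Since $\Phi(u,s)=\int\partial_b^2\Phi(u,b)\,\sigma(s-b)\,db$, the function $\Psi$ is a network of finite norm on all of $\mathbb R^q$. Restriction to a subspace gives the same conclusion in every dimension.

Apply this to $\Psi(t)=\prod_i\psi(t_i)$. Then $\Psi(2^{l_1}t_1,\dots,2^{l_r}t_r)$ is a network in $z$ of norm $O_r(2^{\max_il_i})$. Summing gives
$$R(h)\le O_r(1)\sum_{0\le l_1,\dots,l_r<J}2^{\max_il_i-\sum_il_i}\le O_r(1)\,r2^{r-1}J.\qquad∎$$

## Appendix B: Proof of Theorem 4.2

For either rule, $s_c$ is the minimum of a compact family $\mathcal L_c$ of affine functions. For the collapse rule these are $u\mapsto2-\langle v,u-M_c\rangle/\varepsilon$ with $\|v\|\le1$. Choose $L\ge1$ such that:

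- each $\ell\in\mathcal L_c$ is $L$-Lipschitz and has $|\ell(0)|\le L$;
- for each $c$ there is a point $T_c$ with $\|T_c\|\le L$ and $s_c(T_c)\ge1$.

For the SVM rule we may take $L=\max\{2,1/\Delta\}$, where $\Delta=1-\max_{c\ne c'}\langle M_c,M_{c'}\rangle$. For $t\le1$, define
$$N_t=\inf\{R(g):\ s_c(g(z))\ge t\ \text{ for all }c\text{ and }z\in X_c\},\qquad t_0=\frac1{4C}.$$
These numbers are finite by universal approximation. We first show that they control the sample complexity of every task from both sides.

**Proposition B.1.** *There is a number $A_0$, bounded by a fixed polynomial in $C,d,L,\Lambda$, such that for every task:*

1. *$\mathrm{Err}_n\le A_0\tau(1+N_1)/\sqrt n$.*
2. *$\mathrm{Err}_n\ge1/A_0$ if $\tau\ge A_0$ and $\tau^2\le n\le N_{t_0}^2$.*

*Proof.* For part 1, note that $R(\hat f)\le\Lambda N_1$. The loss $\min\{1,(1-s_y(u))_+\}$ vanishes on the train set and dominates the test error. Apply Lemma A.1 with $\rho=2\tau$.

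We prove part 2 in four steps.

*Step 1: the distribution.* Let $\Omega$ be the compact set of triples $(c,z,\ell)$ with $z\in X_c$ and $\ell\in\mathcal L_c$. Every $g$ with $R(g)\le N_{t_0}/2$ has $\min_\Omega\ell(g(z))<t_0$. These networks form a convex set, and the probability measures on $\Omega$ form a weakly compact convex set. The pairing $\int\ell(g(z))\,d\alpha$ is affine and continuous in each argument. The minimax theorem (Sion, 1958) therefore gives a probability measure $\alpha$ with
$$\int\ell(g(z))\,d\alpha\le t_0\quad\text{whenever }R(g)\le N_{t_0}/2.\tag{4}$$
Let $\alpha_c$ be the mass of class $c$, and number the classes so that $\alpha_1\ge1/C$.

Draw $y$ uniformly. Then draw $(z,\ell)$ from $\alpha$ conditioned on class $y$, using any law on $X_y\times\mathcal L_y$ if $\alpha_y=0$. The learner does not see $\ell$. Put $\xi=0$ if $y=1$, and $\xi=\tau\theta$ otherwise, with $p\ge n^5$.

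*Step 2: the trained network has small norm.* Apply Lemma A.2(2) with $H_i=(T_{y_i}-T_1)/\tau$, so that $\|H\|_*\le2L\sqrt{dn}/\tau$. The network $T_1+h$ is feasible, and its norm is at most $L+3L\sqrt{dn}/\tau+4dL$. Since $n\ge\tau^2$,
$$R(\hat f)\le S:=8\Lambda dL\sqrt n/\tau.$$
For $\tau\ge16\Lambda dL$ we have $S\le N_{t_0}/2$. Thus (4) applies to $g=\hat f(\cdot,0)$. Define
$$Z=C\alpha_y\,\ell(g(z)),\qquad V=\big(-s_y(g(z))\big)_+,\qquad\beta=\frac1{16C^2},\qquad a=\Big(\frac{\beta}{6\Lambda dL^2}\Big)^2,$$
and put $Y=\min\{1,(V/\beta-1)_+\}$.

Apply Lemma A.1 to networks in $z$ of norm at most $S$, with $\rho=\sqrt2$. The expected uniform deviations of $Z$ and $Y$ are at most $\mathrm{poly}(C,d,L,\Lambda)/\tau$. So if $A_0$ is a large enough polynomial, then with probability at least $\frac12$ the event of Lemma A.2 occurs and
$$|(\mathbb E_n-\mathbb E)Z|\le\frac1{4C},\qquad|(\mathbb E_n-\mathbb E)Y|\le\frac a2,\qquad\mathbb P_n(y=1)\ge\frac3{4C}.$$
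We work on this event.

*Step 3: $g$ has negative score on many training points.* By (4), $\mathbb EZ\le1/(4C)$, and so $\mathbb E_nZ\le1/(2C)$. Samples of class $1$ have no nuisance. They satisfy $g(z_i)=\hat f(x_i)$, which gives $Z_i\ge1$. Every other sample has $Z_i\ge-CV_i$. Therefore
$$\frac1{2C}\ge\frac3{4C}-C\,\mathbb E_nV,\qquad\text{that is,}\qquad\mathbb E_nV\ge4\beta.$$
Feasibility of $\hat f$ gives $V_i\le L\|\hat f(x_i)-g(z_i)\|$. The Frobenius norm is at most the nuclear norm, so Lemma A.2(1) yields $\mathbb E_nV^2\le(12\Lambda dL^2)^2$. By Cauchy–Schwarz,
$$4\beta\le2\beta+\sqrt{\mathbb E_nV^2\;\mathbb P_n(V\ge2\beta)}.$$
Hence $\mathbb E_nY\ge\mathbb P_n(V\ge2\beta)\ge a$.

*Step 4: test error.* It follows that $\mathbb P(V>\beta)\ge\mathbb EY\ge a/2$. By the last assertion of Lemma A.2,
$$\mathbb P\big(L\|\hat f(x)-g(z)\|>\beta\big)\le\frac{L\tau S}{\beta\sqrt p}\le\frac{8\Lambda dL^2}{\beta n^2}\le\frac a4,$$
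where we used $n\ge A_0^2$. So $s_y(\hat f(x))<0$ with probability at least $a/4$, and the expected test error is at least $a/8$. ∎

*Proof of Theorem 4.2.* For part 1, choose a polynomial map $P$ of degree $r$ with $s_c(P(\mu_c))\ge2$ for all $c$. For the SVM rule this is done by scaling. Let $g$ witness $\mathcal X\in\mathcal T(\mu,B)$. Apply Lemma A.4 to each monomial of $P\circ g$, with $\eta$ a small constant times $B^{-r}$. We obtain a network within $1/L$ of $P\circ g$ whose norm is $O(B^r\log B)$. This bounds $N_1$, and Proposition B.1(1) applies.

For part 2, take (2) with $m=C$, $\lambda_c=\delta\mu_c$ and $\delta=61k^2C/B$. For large $B$, this task lies in $\mathcal T(\mu,B)$ by Lemma A.3(1). Suppose $s_c(g)\ge t_0$ on every $X_c$. Concavity of $s_c$ gives $s_c(F(\delta\mu_c))\ge t_0$. By (3), some polynomial map $P$ of degree below $r$ satisfies
$$s_c(P(\mu_c))\ge t_0-O(R(g)\delta^r)\quad\text{for all }c.$$
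These scores cannot all be positive. For the SVM rule this is the definition of $r$. For the collapse rule it holds as soon as
$$2\varepsilon\le\min_{\deg P<r}\ \max_c\|P(\mu_c)-M_c\|,$$
and the right side is positive. Hence $N_{t_0}=\Omega(B^r)$, and Proposition B.1(2) applies. ∎

*Proof of Corollary 4.3.* An affine map can send affinely independent points anywhere. Conversely, suppose all permutations have degree one. Then the span of $\mathbf 1$ and the rows of $M$ is invariant under permutations and contains a nonconstant vector. Subtracting a suitable transposition of that vector shows that the span contains some $e_c-e_{c'}$, and hence all of them. The span is thus $\mathbb R^C$, which means affine independence. The sample bounds follow from Proposition B.1(1) and Theorem 4.2(2). ∎

## Appendix C: Proof of Theorem 4.5

Let $N_B^\varepsilon(M)$ be the infimum of the norms of networks that lie within $\varepsilon$ of $M_c$ on each class $c$ of $\mathcal X_B$. For the collapse rule, $N_1=N_B^\varepsilon(M)$ and $N_{t_0}\ge N_B^{2\varepsilon}(M)$. The two parts of Proposition B.1 give
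$$\kappa(M)=\sup_{\varepsilon>0}\ \limsup_{B\to\infty}\frac{2\log(1+N_B^\varepsilon(M))}{\log B}.\tag{5}$$
The statement about rows and the first two relations in (1) follow by projecting, stacking and adding networks. For the third relation, let $g$ and $h$ approximate $\varphi$ and $\psi$ within $\varepsilon\le\frac12$. Then $gh$ approximates $\varphi\psi$ within $O(\varepsilon)$. Apply Lemma A.4 with $\eta=\varepsilon/((1+R(g))(1+R(h)))$. The logarithmic factor does not affect (5).

For the converse, let $\kappa$ be finite and satisfy (1). The sets $\{\kappa\le t\}$ are nested subspaces. Choose a basis $\varphi^1,\dots,\varphi^C$ of $\mathbb R^C$ that contains a basis of each of them, scaled so that $\|\varphi^a\|_\infty\le\frac12$. Put $\kappa_a=\kappa(\varphi^a)$. Choose $m\ge1$ with $m\kappa_a\ge\max_b\kappa_b$ whenever $\kappa_a>0$. Define $\mathcal X_B$ by (2), with $k=C$ and
$$\lambda_{c,a}=B^{-\kappa_a/2}\varphi^a_c.$$
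Let $\kappa'$ be the sample exponent of this family. Lemma A.3(1) and (5) give $\kappa'(\varphi^a)\le\kappa_a$. By the choice of basis, $\kappa'\le\kappa$.

Now let $t=\kappa(\varphi)>0$. The subspace $\mathcal V=\{\kappa<t\}$ does not contain $\varphi$. For a scalar network $g$, expand its class means $F(\lambda_c)$ around zero to order $m-1$ in the coordinates with $\kappa_a>0$, keeping the other coordinates fixed. By Lemma A.3(2), the remainder is $O(R(g)B^{-t/2})$.

Each Taylor coefficient depends on $c$ only through the values $\varphi^a_c$ with $\kappa_a=0$. By interpolation on a finite set, it is a polynomial in those vectors, so $\kappa$ vanishes on it. Consider the term with multi-index $\mathbf i$ as a vector indexed by $c$. By (1), its value of $\kappa$ is at most $\sum_ai_a\kappa_a$. By Lemma A.3(2), its size is $O(R(g)B^{-\sum_ai_a\kappa_a/2})$. Each term therefore lies in $\mathcal V$ or has size $O(R(g)B^{-t/2})$.

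If $g$ approximates $\varphi$ within $\varepsilon$, we conclude that
$$0<\mathrm{dist}_\infty(\varphi,\mathcal V)\le\varepsilon+O(R(g)B^{-t/2}).$$
For small $\varepsilon$ this forces $R(g)=\Omega(B^{t/2})$. By (5), $\kappa'(\varphi)\ge t$. ∎

## Appendix D: Proof of Theorem 4.6

All limits are in probability. Let $P$ be a minimizer in the definition of $\Pi_jM$, and put
$$P_c=P(\mu_c),\qquad E_c=\frac{M_c-P_c}{\gamma_c},\qquad\Sigma=\frac1C\sum_cE_cE_c^\top.$$

*Step 1: an upper bound on the norm.* The map $G(z)=P\big(\delta^{-1}(2k\|z^a\|^2-1)_{a\le k}\big)$ equals $P_c$ on $X_c$. It is a polynomial of bounded degree in a fixed number of variables, with coefficients $O(\delta^{-j})$. Every monomial is a linear combination of powers of linear forms, and each such power is a network on the unit ball. So $G$ is a network of norm $O(\delta^{-j})=o(\sqrt n/\tau)$.

Apply Lemma A.2(2) with $H_i=E_{y_i}/\tau$. Then $G+h$ collapses exactly. Since $\|H\|_*=(\sqrt n/\tau)\operatorname{tr}(\mathbb E_nE_yE_y^\top)^{1/2}$, minimality gives
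$$R(\hat f)\le\frac{\sqrt n}{\tau}\big(\operatorname{tr}\Sigma^{1/2}+o(1)\big).\tag{6}$$
In particular, $g=\hat f(\cdot,0)$ has norm $O(\sqrt n/\tau)$. By Lemma A.1, the empirical and population averages of any fixed Lipschitz function of $(y,g(z))$ differ by $o(1)$.

*Step 2: the memorized part.* Put $D=(P_y-g(z))/\gamma_y$ and $\hat\Sigma=\mathbb E_n(E_y+D)(E_y+D)^\top$. By exact collapse, the matrix in Lemma A.2(1) has columns $(E_{y_i}+D_i)/\tau$. Together with (6), this yields
$$\operatorname{tr}\hat\Sigma^{1/2}\le\operatorname{tr}\Sigma^{1/2}+o(1).\tag{7}$$

*Step 3: the cross term vanishes.* Apply (3) with $r=j+1$. There is a polynomial map $\tilde P$ of degree at most $j$ with
$$\mathbb E[g(z)\mid y=c]=\tilde P(\mu_c)+O(\delta^{j+1}\sqrt n/\tau)=\tilde P(\mu_c)+o(1).$$
The normal equations for $P$ now give
$$\mathbb E_nE_yD^\top=\frac1C\sum_c\gamma_c^{-2}(M_c-P_c)\big(P_c-\tilde P(\mu_c)\big)^\top+o(1)=o(1).$$
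Hence $\hat\Sigma=\Sigma+W+o(1)$, where $W=\mathbb E_nDD^\top\succeq0$.

*Step 4: conclusion.* Let $a_l$ and $b_l$ be the ordered eigenvalues of $\Sigma$ and $\Sigma+W$. Weyl's inequalities show that $b_l\ge a_l$, and that the eigenvalues of $\hat\Sigma$ are $b_l+o(1)$. By (7) and the uniform continuity of the square root, $\sum_l(\sqrt{b_l}-\sqrt{a_l})\le o(1)$. Every term is nonnegative, so $b_l\to a_l$ for each $l$. Thus
$$\mathbb E_n\|D\|^2=\operatorname{tr}W=\sum_l(b_l-a_l)\to0.$$
By Step 1, $\mathbb E\min\{1,\|g(z)-P_y\|\}\to0$. Finally, Lemma A.2 gives $\mathbb E\|\hat f(x)-g(z)\|=O(\sqrt{n/p})\to0$. ∎

## Appendix E: Proof of Theorem 4.8

Say that a polynomial map $P$ is *correct at $c$ for $\pi$* if $\langle M^\pi_c-M^\pi_{c'},P(M_c)\rangle>0$ for all $c'\ne c$.

**Lemma E.1.** *Suppose $0<\eta\le1$, $dh_j\le\eta C/4$ and $C\ge(2e/\eta)^4$. For all but a fraction $2^{-\eta C}$ of the permutations, every polynomial map of degree at most $j$ is correct at fewer than $\eta C$ classes.*

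*Proof.* Restricted to the frame, these maps form a vector space of dimension $H=dh_j$. The nonzero functionals $P\mapsto\langle M_a-M_b,P(M_c)\rangle$, for $a\ne b$, define fewer than $C^3$ hyperplanes. They cut the space into at most $C^{3H}$ open cells. Each cell determines a map $c\mapsto\arg\max_a\langle M_a,P(M_c)\rangle$. Correctness is an open condition, so it suffices to consider these cells.

Let $K=\lceil\eta C\rceil$. A uniform permutation agrees with a given map at $K$ or more points with probability at most $\binom CK(C-K)!/C!=1/K!$. Since $3H\le3K/4$, the exceptional fraction is at most
$$\frac{C^{3H}}{K!}\le\Big(\frac{eC^{3/4}}{K}\Big)^K\le\Big(\frac{e}{\eta C^{1/4}}\Big)^K\le2^{-\eta C}.\qquad∎$$

*Proof of part 1.* For fixed $\pi$ and $c\ne c'$, the quantity $\langle M^\pi_c-M^\pi_{c'},(\Pi_jM^\pi)_c\rangle$ is a rational function of $\gamma$. Comparison with the constant map $M^\pi_c$ shows that $(\Pi_jM^\pi)_c\to M^\pi_c$ as $\gamma_c\to0$ with the other levels fixed. So this rational function is not identically zero. For almost every $\gamma$, none of these finitely many quantities vanishes.

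By Theorem 4.6, the accuracy then converges to the fraction of classes at which the least-squares polynomial is correct. For the identity this fraction is $1$, because $j\ge1$ gives $\Pi_jM=M$. Lemma E.1 gives the claim for the other permutations. ∎

*Proof of part 2.* On the circle, $h_j\le2j+1$. Put $r=\lfloor(C-8)/16\rfloor+1$. Lemma E.1, with $\eta=1$ and $j=r-1$, shows that $\deg_\pm(M\to M^\pi)\ge r$ for all but a fraction $2^{-C}$ of the permutations.

Take (2) with $k=2$, $m=r$ and $\lambda_c=M_c/60$. Here $L=O(C^2)$, so $A_0$ is polynomial in $C$. Set $\tau=A_0$. For the frame $M$, Lemma A.3(1) gives $N_1=O(C^3)$. Proposition B.1(1) then gives the upper bound.

Now let $\pi$ have threshold degree at least $r$, and suppose $g$ has score at least $t_0$ for $M^\pi$ on every class. Since $r!\ge(r/e)^r$ and $7e\sqrt2/60<\frac12$, the remainder in (3) is at most $\sqrt2R(g)2^{-r}$. The scores are concave and $2$-Lipschitz, and the Taylor polynomial has nonpositive score at some class. Hence $t_0\le2\sqrt2R(g)2^{-r}$. For large $C$ this gives
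$$N_{t_0}^2\ge\frac{4^r}{128C^2}\ge\frac{2^{C/8}}{256C^2}\ge2^{C/9}.$$
Proposition B.1(2) completes the proof. ∎
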